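# How many zero cells does it take? Esoteric constraints, the existence of maximum likelihood estimates and perfect codes in log-linear models

Claude

*Autonomous unpublished manuscript*

*Abstract:* A hierarchical log-linear model can be parameter redundant although all its sufficient marginals are positive. Then either the maximum likelihood estimate (MLE) does not exist, or it exists and satisfies so-called esoteric constraints. We ask how many zero cells each outcome requires. The least number for an esoteric constraint is found exactly for every model with at least two generators. The least number for a non-existent MLE is found exactly for the model containing all terms in at most $k$ of the $m$ variables, $2\le k<m$. For every non-decomposable model we find its order of magnitude as the common number of levels grows. If all variables have at least three levels, the esoteric constraint needs strictly fewer zeros. We also show that, for terms in at most $k<m$ variables, the MLE exists whenever the proportion of zeros in every line of the table is below $(m-k)/(m-1)$. This constant is attained for infinitely many pairs $(m,k)$, by tables whose zeros form a perfect error-correcting code.

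## 1. Introduction

A contingency table records how many subjects fall in each combination of the levels of several categorical variables, and hierarchical log-linear models describe the associations among those variables. Sampling zeros can prevent such a model from being estimated. The problem is easy to notice when a sufficient marginal total is zero, but it also occurs when all these totals are positive.

Sharifi Far, Papathomas and King (2019) examine this problem through parameter redundancy (Catchpole and Morgan, 1997). They distinguish three cases.

- **(i)** The model is not parameter redundant, and the MLE exists.
- **(ii)** The model is parameter redundant, and the MLE does not exist.
- **(iii)** The model is parameter redundant, but the MLE exists. The parameters left undetermined by the positive cells are fixed by equations that those authors call *esoteric constraints*.

They illustrate cases (ii) and (iii) with two $2^3$ tables. Both have positive marginals, and both have exactly two zeros. We ask whether this tie is typical: how many zeros does each case need, and which comes first?

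The tie is not typical. We give a formula for the number of zeros needed in case (iii), and show that case (ii) needs strictly more whenever all variables have at least three levels. For the model of no three-factor interaction in an $I\times J\times K$ table with $I\le J\le K$, the two numbers are
$$I+J-2\qquad\text{and}\qquad (I-1)(J-1)+K-1 .$$
Far more zeros can be tolerated if they are spread out. For the model of no $m$-factor interaction in an $m$-way table, suppose each sufficient marginal is a sum over cells of which at most a proportion $c$ are zero. Then case (i) holds if $c<1/m$, and the MLE exists if $c<1/(m-1)$. The first constant is best possible for every $m$, and the second whenever $m-1$ is a prime power.

Criteria for the existence of the MLE in a given table are due to Haberman (1974), Eriksson et al. (2006), Fienberg and Rinaldo (2012) and Bogdan, Bosy and Skalski (2022). They require a linear program, which Wang, Rauh and Massam (2019) approximate in high dimensions. For three-way tables, Eriksson et al. (2006, Section 4) construct patterns in case (ii) by collapsing to a $2^3$ table. By a result of Vlach (1986), these account for all failures with positive marginals when one variable is binary. The computations of Eriksson et al. show that other patterns occur in larger tables. Our Theorem 2 shows that none of them has fewer zeros than the best collapsed pattern. Kahle (2010) treats the opposite extreme of very few positive cells.

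The closest counting results come from coding theory. Valyuzhenich and Vorob'ev (2018) determine minimum supports of functions in sums of eigenspaces of a Hamming graph. In our terms, for an $l^m$ table with $l\ge3$ and terms in at most $k<m$ variables, they obtain $l^{m-k}$ in general and $2(l-1)l^{m-k-1}$ for functions of mean zero. The second number reappears in Theorem 1, where positive marginals replace the condition on the mean and the model and levels are arbitrary. Our proof of Theorem 2 uses their method of comparing slices, with a weight that accounts for signs. To our knowledge, the general thresholds given here have not been obtained before.

Section 1.1 sets out the notation. Section 2 concerns the number of zeros and Section 3 their proportion. Section 4 compares the thresholds in examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

### 1.1 Log-linear models and patterns of zeros

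Let $V=\{1,\dots,m\}$ index the variables, where variable $j$ has levels $0,\dots,l_j-1$ and $l_j\ge2$. Let $L$ be the set of the $n=\prod_j l_j$ cells. The counts $y_x$, $x\in L$, are independent Poisson observations with means $\mu_x$, and $L_0=\{x:y_x=0\}$.

A hierarchical model is a non-empty family $\mathcal E$ of subsets of $V$ that is closed under taking subsets. Its members are *terms* and its maximal members are *generators*. The model states that $\log\boldsymbol\mu=A\boldsymbol\theta$, where $A$ has full rank. The column space $\mathcal M(\mathcal E)$ of $A$ consists of the sums of functions of $x_F=(x_j)_{j\in F}$, for $F\in\mathcal E$. The *$k$-factor model* contains all sets of at most $k$ variables. A family of generators is *decomposable* if it can be ordered so that each one meets the union of its predecessors in a subset of a single predecessor.

For $F\subseteq V$, write $n_F=\prod_{j\notin F}l_j$. A *marginal set* is a set $\{x:x_F=a\}$ with $F\in\mathcal E$, and it has $n_F$ cells. The table has *positive marginals* when $L_0$ contains no marginal set. Define
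$$\mathcal K=\{f\in\mathcal M(\mathcal E):\operatorname{supp}f\subseteq L_0\}.$$
We use three known facts.

- **(F1)** The model is parameter redundant if and only if $\mathcal K\ne\{0\}$, and its deficiency is $\dim\mathcal K$. Indeed, the derivative matrix of Sharifi Far et al. (2019) is $A^{\mathsf T}\operatorname{diag}(\mathbf y)$. In case (iii), their esoteric constraints are the equations $\sum_xf(x)\mu_x=0$ for $f\in\mathcal K$.
- **(F2)** The MLE exists if and only if $\mathcal K$ contains no non-negative function other than zero (Fienberg and Rinaldo, 2012; Bogdan et al., 2022, Theorem 2.2).
- **(F3)** For a decomposable model, positive marginals imply that the MLE exists (Haberman, 1974).

**Definition 1.** Among tables with positive marginals, $z_E$ is the least number of zeros in case (iii), and $z_N$ is the least number of zeros in case (ii). If the case does not occur, the number is infinite.

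## 2. The number of zero cells

### 2.1 The first esoteric constraint

**Theorem 1.** *For a hierarchical model with at least two generators and any numbers of levels,*
$$z_E=\min_{F\ne G}\,(n_F+n_G-2n_{F\cup G}), \tag{2.1}$$
*where the minimum is over pairs of generators. A table with positive marginals and fewer than $z_E$ zeros is in case (i).*

*If $F$ and $G$ attain the minimum, let $L_0$ be the symmetric difference of $\{x_F=\mathbf 0\}$ and $\{x_G=\mathbf 0\}$. Then the marginals are positive, the deficiency is one, the MLE exists, and the esoteric constraint is*
$$\sum_{x:\,x_F=\mathbf 0}\mu_x=\sum_{x:\,x_G=\mathbf 0}\mu_x .$$

In particular, $z_E\le z_N$. The constraint has a simple meaning. The zeros force two observed marginal totals to coincide, and so the two fitted totals coincide as well.

### 2.2 The first non-existent MLE

**Theorem 2.**

*(a) Assume at least two generators, and let $n_{(2)}$ be the second smallest of their numbers $n_F$, counting ties. Then*
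$$z_N\ge(\min_jl_j-1)\,n_{(2)} .$$

*(b) For the $k$-factor model with $2\le k<m$ and $l_1\ge l_2\ge\dots\ge l_m$,*
$$z_N=\big\{(l_{k+1}-1)(l_k-1)+l_{k-1}-1\big\}\prod_{j>k+1}l_j . \tag{2.2}$$

By (2.1), $n_{(2)}\le z_E<2n_{(2)}$. Part (a) therefore answers the question of which case comes first.

**Corollary 1.** *If the model has at least two generators and every variable has at least three levels, then $z_E<z_N$.*

For an $l^m$ table, (2.2) equals $(l-1)l^{m-k}$, so the bound in part (a) is attained.

### 2.3 General non-decomposable models

The gap between $z_E$ and $z_N$ can be much wider than part (a) suggests. It is governed by how strongly the generators overlap where decomposability fails.

**Definition 2.** Let $t\ge1$. Join two generators when they share at least $t$ variables, and call the connected components *$t$-clusters*. Write $V(\Gamma)$ for the union of the generators in a cluster $\Gamma$. The model is *$t$-decomposable* if, for every $t$-cluster $\Gamma$,

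1. $\Gamma$ is decomposable, and
2. every term of size at least $t$ that lies in $V(\Gamma)$ lies in a generator of $\Gamma$.

For a non-decomposable model, $\kappa$ is the largest $t$ for which the model is not $t$-decomposable.

A non-decomposable model is not 1-decomposable. If $k_2$ is the size of the second largest generator, counting ties, then every $t$-cluster with $t\ge k_2$ is a single generator. Hence $1\le\kappa<k_2$.

**Theorem 3.** *For a non-decomposable model with $\nu$ generators, fitted to an $l^m$ table,*
$$\binom m\kappa^{-1}l^{m-\kappa}\;\le\; z_N\;\le\;\nu\,l^{m-\kappa}.$$

Since $l^{m-k_2}\le z_E<2l^{m-k_2}$, the ratio $z_N/z_E$ has exact order $l^{k_2-\kappa}$ for a fixed model as $l$ grows. For example, take three generators of size $k$, each pair sharing one variable that is not in the third. Then $\kappa=1$, and the ratio has order $l^{k-1}$.

## 3. The proportion of zero cells

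### 3.1 Two thresholds

The extremal patterns of Section 2 place their zeros close together. We now limit this concentration instead of the total number. A *line* is a set of cells obtained by varying one variable and fixing all the others. Let $c$ be the largest proportion of zero cells in any line. For the $(m-1)$-factor model, the line totals are the sufficient marginals.

**Theorem 4.** *Assume that every generator has at most $k$ variables, where $1\le k<m$. The numbers of levels are arbitrary.*

*(a) If $c<(m-k)/m$, the model is not parameter redundant.*

*(b) If $c<(m-k)/(m-1)$, the MLE exists.*

Between the two thresholds, therefore, every redundancy is resolved by esoteric constraints. Part (a) is a short spectral argument in the manner of Garland (1973); see Lew (2018) for related minimum-degree conditions on simplicial complexes. Part (b) is the substantial statement. Its proof resembles the linear programming method of Delsarte (1973), but it requires a new inequality because a line may contain many zeros.

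**Example 1.** The constant in (a) is attained by the $k$-factor model whenever $m-k$ divides $m$. First let $k=m-1$. In an $m^m$ table, put
$$f(x)=\det\big[\mathbf 1(x_j=a)\big]_{j,a},$$
an analogue of the extremal cochain of Meshulam and Wallach (2009). Adding all the other columns to the first gives a column of ones. Expanding along that column writes $f$ as a sum of functions that each omit a variable, so $f$ belongs to the model space.

Let $L_0$ be the support of $f$, which consists of the cells whose coordinates are all distinct. No line has two zeros, so $c=1/m$. The model is redundant, and by part (b) the table is in case (iii). For general $k$, multiply $m-k$ such determinants on disjoint sets of $m/(m-k)$ variables.

### 3.2 Perfect codes

A set of cells is a *perfect code* if every cell of the table differs in at most one variable from exactly one member of the set.

**Theorem 5.** *Let $m\ge3$, let $l\ge2$ divide $m-1$, and let $k=m-(m-1)/l$, so that $(m-k)/(m-1)=1/l$. Fit the $k$-factor model to an $l^m$ table in which no line contains two zeros. Then the MLE fails to exist if and only if $L_0$ is a perfect code.*

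The "if" direction is the spectral property of perfect codes that underlies Lloyd's theorem. Hamming codes are perfect, and exist for every prime power $l$ and length $m=(l^r-1)/(l-1)$ with $r\ge2$ (MacWilliams and Sloane, 1977). The constant in Theorem 4(b) is therefore attained for these $m$, with $k=l^{r-1}$. Taking $r=2$ covers the model of no $m$-factor interaction whenever $m-1$ is a prime power.

Replacing every level by the same number of copies preserves $c$. Thus both this construction and Example 1 extend to arbitrarily large tables.

## 4. Comparison of the thresholds

Table 1 lists some values. Its middle columns are the fewest zeros that give a zero marginal and an esoteric constraint, respectively.

**Table 1.** Least numbers of zero cells.

| Table and model | Zero marginal | $z_E$ | $z_N$ |
|---|---|---|---|
| $I\times J\times K$, $I\le J\le K$, 2-factor | $I$ | $I+J-2$ | $(I-1)(J-1)+K-1$ |
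| $l^m$, $k$-factor, $2\le k<m$ | $l^{m-k}$ | $2(l-1)l^{m-k-1}$ | $(l-1)l^{m-k}$ |
| $3^5\times2$, 2-factor | 54 | 72 | 108 |

**Example 2.** For the 2-factor model in a $2^3$ table, $z_E=z_N=2$. The zeros $\{000,110\}$ in Table 2(b) of Sharifi Far et al. (2019) are, after relabelling, the pattern of Theorem 1. The zeros $\{000,111\}$ in their Table 2(a) form the shortest Hamming code. This classical example of a non-existent MLE is thus the first member of an infinite family. Another is the 3-factor model in a $3^4$ table, with nine zeros at the cells $(a,b,a+b,a+2b)$ modulo 3.

**Example 3.** Fit the 2-factor model to a $3^3$ table with positive marginals. With at most three zeros it is not redundant, and with at most five its MLE exists. The six nonestimable cells in Example 1 of Sharifi Far et al. (2019) are
$$\big(\{0,1\}\times\{0\}\times\{0,2\}\big)\cup\big(\{2\}\times\{1,2\}\times\{1\}\big),$$
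so they form a smallest possible pattern in case (ii).

**Example 4.** For the same model in a $30^3$ table, $z_E=58$ and $z_N=870$. However, the model is not redundant if every line has at most 9 zeros, and the MLE exists if every line has at most 14. The latter condition allows 12,600 zeros. Both conclusions can fail with one more zero per line.

## 5. Discussion

We have determined how many zeros are needed before a table with positive marginals can give a redundant model. The sparsest such redundancy can always be of the esoteric kind, and it must be when all variables have at least three levels. In that situation the likelihood has a unique finite maximum, so a fitting routine gives no sign that the positive cells leave some parameters undetermined.

Our conditions can be checked by counting, before any model is fitted. They are sufficient conditions, and a table that violates them still requires a rank computation or a linear program.

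Two questions remain open. The first is the exact value of $z_N$ for a general model, for which Theorem 3 gives only the order. The second is the best constant in Theorem 4 for the pairs $(m,k)$ not covered by our constructions. For $k=m-1$ and $m\ge3$, the first unresolved case is part (b) with $m=7$. There the constant lies between $1/6$ and $1/5$. The upper bound comes from the Hamming code of length 6 on five symbols, with the seventh variable held at one level.

## Appendix

Write $\rho(B)$ for the proportion of cells in a set $B$, and $\rho(f)=\rho(\operatorname{supp}f)$. Put $p_j=1/l_j$, $q_j=1-p_j$ and $\pi_F=\prod_{j\in F}p_j=n_F/n$. Let $u_j=\mathbf 1(x_j=0)$ and $u_F=\prod_{j\in F}u_j$.

A *$T$-contrast* of $f$ is obtained by taking, for each $j\in T$ in turn, the difference between two chosen levels of variable $j$. It is a function of the variables outside $T$. Call $T$ *active* for $f$ if some $T$-contrast is not identically zero. Every active set of a function in $\mathcal M(\mathcal E)$ is a term.

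If $T$ is active and $T\cup\{j\}$ is not, then no $T$-contrast depends on $x_j$. A maximal active set $T$ therefore has a contrast that is a non-zero constant. Every setting of the variables outside $T$ then occurs in the support, and so
$$\rho(f)\ge\pi_T\quad\text{for every maximal active set }T. \tag{A.1}$$

### Proof of Theorem 1

Let $f\in\mathcal M(\mathcal E)$ be non-zero, with no marginal set in its support. Choose a generator $F$ that contains a maximal active set of $f$. Write cells as $(\xi,z)$, where $\xi=x_F$, and let $f_z=f(\cdot,z)$. Every $f_z$ is non-zero. Choose $z_0$ to minimise $|\operatorname{supp}f_z|$, and call the minimum $s\ge1$.

Put $g(\xi,z)=f(\xi,z)-f(\xi,z_0)$, which belongs to $\mathcal M(\mathcal E)$. It is non-zero, since otherwise $\operatorname{supp}f$ would be a union of marginal sets. Let $T$ be maximal among the subsets of $F$ that are active for $g$, and let $h$ be a non-zero $T$-contrast of $g$. Then $h$ depends only on $z$, and $h(z_0)=0$. Hence $h$ has a non-empty maximal active set $U$, disjoint from $F$. The set $G=T\cup U$ is active for $g$, so it is a term.

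By (A.1), $h(z)\neq0$ for a proportion at least $\pi_U$ of the values $z$. For such $z$, every setting of the variables in $F\setminus T$ occurs in the support of $g(\cdot,z)$. Therefore $|\operatorname{supp}f_z|\ge1/\pi_{F\setminus T}-s$. Use this bound for a proportion $\pi_U$ of the values $z$, and the bound $s$ for the rest. Since $\pi_U\le1/2$ and $s\ge1$,
$$\rho(f)\ge\pi_F\Big\{\frac{\pi_U}{\pi_{F\setminus T}}+(1-2\pi_U)s\Big\}\ge\pi_F+\pi_G-2\pi_{F\cup G}=\pi_F+\pi_G(1-2\pi_{F\setminus G}).$$
Enlarge $G$ to a generator, which differs from $F$ because it contains $U$. The factors $\pi_G$ and $1-2\pi_{F\setminus G}$ remain non-negative and do not increase. Thus $|\operatorname{supp}f|$ is at least the minimum in (2.1). By (F1), a table with positive marginals and fewer zeros than this is in case (i).

Now let $F,G$ attain the minimum, and let $L_0$ be the support of $f=u_F-u_G$. We check that $L_0$ contains no set $\{x_H=a\}$ with $H$ a generator. If $H\in\{F,G\}$ and $a=\mathbf 0$, the set contains the cell $\mathbf 0\notin L_0$. Otherwise, set all variables outside $H$ to level 1. The resulting cell has $u_F=u_G=0$, so it is not in $L_0$.

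By the lower bound, every non-zero member of $\mathcal K$ has support exactly $L_0$. Hence $\mathcal K$ is spanned by $f$. As $f$ takes both signs, (F1) and (F2) complete the proof. ∎

### Proof of Theorem 2

Call $f\in\mathcal M(\mathcal E)$ an *obstruction* if it is non-zero and non-negative, and its support contains no marginal set. By (F2), $z_N$ is the smallest support size of an obstruction.

For a variable $j$, the *deletion* is the model $\{F\in\mathcal E:j\notin F\}$ on the remaining variables. The *link* is $\{F\setminus\{j\}:j\in F\in\mathcal E\}$. Write $f_a$ for the slice of $f$ at $x_j=a$. Slices lie in the space of the deletion, and differences of slices lie in the space of the link. For the $k$-factor model with $1\le k<m$, these are the $k$-factor and $(k-1)$-factor models.

**Lemma 1.** *Let $f$ be an obstruction and $j$ a variable. One of the following holds.*

1. *There is an obstruction $f'$ for the deletion with $\rho(f)\ge\rho(f')$.*
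2. *There is an obstruction $f'$ for the link with $\rho(f)\ge p_j\rho(f')$.*
3. *There is a function $g$ in the space of the link such that $\{g<0\}$ is non-empty and contains no marginal set of the link, and*
$$\rho(f)\ge p_j\{\rho(g>0)+(l_j-1)\rho(g<0)\}.$$

*Proof.* Let $f_b$ be a slice with smallest support. Suppose some $g=f_a-f_b$ takes a negative value. Then $\{g<0\}\subseteq\operatorname{supp}f_b$ and $\{g>0\}\subseteq\operatorname{supp}f_a$. Also $l_j\rho(f)\ge\rho(f_a)+(l_j-1)\rho(f_b)$, which gives the third alternative.

Otherwise $f_a\ge f_b$ for all $a$. If $f_b\ne0$, the first alternative holds with $f'=f_b$. If $f_b=0$, the second holds with $f'$ any non-zero slice. ∎

**Lemma 2.** *Let $1\le\lambda\le\min_jl_j-1$ and $w(g)=\rho(g>0)+\lambda\rho(g<0)$. Suppose $g\in\mathcal M(\mathcal E)$ takes a negative value.*

*(a) $w(g)\ge\lambda\pi_T$ for some term $T$.*

*(b) Suppose also that $\mathcal E$ is the $d$-factor model and that $\{g<0\}$ contains no marginal set. Then $1\le d<m$, and there are a set $T$ of $d-1$ variables and distinct $i,j\notin T$ with*
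$$w(g)\ge\pi_T(p_iq_j+\lambda q_ip_j).$$

*Proof.* We use induction on $m$. For $m=0$, part (a) is immediate and part (b) is vacuous. Otherwise fix a variable $j$, and choose $b$ to minimise $w(g_b)$. Since $w(g)$ is the average of the $w(g_a)$,
$$w(g)\ge w(g_b),\qquad l_jw(g)\ge w(g_a)+(l_j-1)w(g_b)\quad(a\ne b). \tag{A.2}$$
If $g_b\ge0$, choose $a$ such that $g_a$ takes a negative value, and put $h=g_a-g_b$. Then $h$ takes a negative value. Moreover, $\{h>0\}\subseteq\{g_a>0\}$ and $\{h<0\}\subseteq\{g_a<0\}\cup\{g_b>0\}$. Thus $w(h)\le w(g_a)+\lambda w(g_b)$, and
$$l_jw(g)\ge w(h)+(l_j-1-\lambda)w(g_b). \tag{A.3}$$
Part (a) follows by induction, applied to $g_b$ if it takes a negative value and to $h$ otherwise.

For part (b), the whole table is a marginal set, and so is a single cell if $d\ge m$. Hence $1\le d<m$. Among the variables other than $j$, let $T$ consist of $d-1$ with the most levels, and let $i$ be one with the most levels among the rest. By (A.1), a non-zero slice has $\rho\ge\pi_Tp_i$, and a non-zero difference of slices has $\rho\ge\pi_T$. There are four cases.

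- *$\{g_b<0\}$ is non-empty and contains no marginal set of the deletion.* Apply the induction hypothesis to $g_b$.
- *$\{g_b<0\}$ contains such a set.* Then $\rho(g_b<0)\ge\pi_Tp_i$. Some $g_a$ differs from $g_b$, since otherwise $\{g<0\}$ would contain a marginal set. So $\rho(g_a)+\rho(g_b)\ge\pi_T$, and $w(g_a)+w(g_b)\ge\pi_T+(\lambda-1)\pi_Tp_i$. Also $w(g_b)\ge\lambda\pi_Tp_i$. By (A.2),
$$l_jw(g)\ge\pi_T\{q_i+\lambda(l_j-1)p_i\}.$$
This is the claim with $i$ and $j$ interchanged.
- *$g_b=0$.* Then $h=g_a$, and $\{h<0\}$ contains no marginal set of the link. Apply the induction hypothesis to $h$, use (A.3), and add $j$ to the resulting set $T$.
- *$g_b\ge0$ and $g_b\ne0$.* Then $w(g_b)\ge\pi_Tp_i$, and $w(h)\ge\lambda\pi_T$ by part (a). By (A.3),
$$l_jw(g)\ge\pi_T\{\lambda q_i+(l_j-1)p_i\},$$
which is the claim. ∎

*Proof of Theorem 2(a).* Fix $\lambda=\min_jl_j-1$. We show by induction on $m$ that, for any obstruction $f$ and any term $F$, there is a term $G\not\subseteq F$ with $\rho(f)\ge\lambda\pi_G$. No obstruction exists if $V$ is a term, so we can apply Lemma 1 with some $j\notin F$.

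In the first alternative, apply the induction hypothesis with the same $F$. In the second, apply it to the link and the empty term, and add $j$ to the resulting term. In the third, apply Lemma 2(a) to $g$ and take $G=T\cup\{j\}$. The theorem follows by choosing $F$ to be a generator with smallest $n_F$. ∎

*Proof of Theorem 2(b).* We show by induction on $m$ that, if the $k$-factor model has an obstruction $f$, then $2\le k<m$ and
$$\rho(f)\ge\pi_T(p_vp_iq_j+q_vq_ip_j) \tag{A.4}$$
for some set $T$ of $k-2$ variables and distinct $v,i,j\notin T$. There is no obstruction if $k=0$ or $k\ge m$. Otherwise apply Lemma 1 to a variable $v$ with the fewest levels. The first two alternatives are settled by the induction hypothesis, with $v$ added to $T$ in the second. In the third, Lemma 2(b) with $d=k-1$ and $\lambda=l_v-1$ gives (A.4).

Each such bound is attained by
$$f=u_T\{u_vu_i(1-u_j)+(1-u_v)(1-u_i)u_j\}.$$
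The two cubic products cancel, so $f$ lies in the model space. A marginal set inside its support would have to fix all $k+1$ variables of $T\cup\{v,i,j\}$, which is impossible.

It remains to minimise the right side of (A.4). For a given set of $k+1$ variables, it is proportional to $(l_v-1)(l_i-1)+l_j-1$. This is smallest when $v$ and $i$ have the fewest levels and $j$ the next fewest. On the region $p_j\le p_i\le p_v\le1/2$, the partial derivatives of $p_vp_iq_j+q_vq_ip_j$ are $p_i-p_j$, $p_v-p_j$ and $1-p_v-p_i$, all non-negative. It is therefore best to use the $k+1$ variables with the most levels, which gives (2.2). ∎

### Proof of Theorem 3

*Lower bound.* Let $f\in\mathcal M(\mathcal E)$ be non-zero and non-negative, with $|\operatorname{supp}f|<l^{m-\kappa}/\binom m\kappa$. At most $\binom m\kappa l^\kappa$ cells differ from a given cell in at most $\kappa$ variables. Hence some cell $x^*$ differs from every cell of $\operatorname{supp}f$ in more than $\kappa$ variables.

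Take $x^*$ as the corner in the corner point expansion $f=\sum_{e\in\mathcal E}f^e$, where
$$f^e(x)=\sum_{e'\subseteq e}(-1)^{|e\setminus e'|}f(x_{e'},x^*_{V\setminus e'}).$$
Then $f^e=0$ for $|e|\le\kappa$. Each larger term lies in generators of exactly one $(\kappa+1)$-cluster. Grouping the terms accordingly gives $f=\sum_\Gamma f_\Gamma$.

The function $f^e$ vanishes when $x_j=x^*_j$ for some $j\in e$. As the model is $(\kappa+1)$-decomposable, the second condition of Definition 2 gives
$$f_\Gamma(x)=f(x_{V(\Gamma)},x^*_{V\setminus V(\Gamma)})\ge0 .$$
Some $f_\Gamma$ is non-zero, and $\Gamma$ is decomposable. By (F2) and (F3), its support contains a marginal set. Since $f\ge f_\Gamma$, the function $f$ is not an obstruction.

*Upper bound.* Put $t=\kappa$. We first find a family $\mathcal H\subseteq\mathcal E$ closed under taking subsets, sets $C_1,\dots,C_r\in\mathcal H$ with $r\le\nu$, and a term $\sigma\notin\mathcal H$, with these properties:

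- **(P1)** The graph joining those $C_i$ that share at least $t$ variables is connected.
- **(P2)** $|\sigma|\ge t$ and $\sigma\subseteq\bigcup_iC_i$.
- **(P3)** If $e,e'\in\mathcal H$, $|e\cap e'|\ge t$ and $e\cup e'\in\mathcal E$, then $e\cup e'\in\mathcal H$.

Suppose that a $t$-cluster $\Gamma$ violates the second condition of Definition 2. Take its generators as the $C_i$, their subsets as $\mathcal H$, and the offending term as $\sigma$. Property (P3) holds because a generator containing $e\cup e'$ belongs to $\Gamma$.

Otherwise some $t$-cluster $\Gamma$ is not decomposable. It is a union of $(t+1)$-clusters $\Gamma_1,\Gamma_2,\dots$, each decomposable. Order them so that, for $i\ge2$, a generator $G_i\in\Gamma_i$ meets a generator of an earlier cluster in a set $R_i$ with $|R_i|\ge t$.

Two decomposable families have a decomposable union if their common variables lie in a generator of each (Lauritzen, 1996). So for some $i$ there is a variable $v\in V(\Gamma_i)\setminus R_i$ that also occurs in an earlier cluster. Follow a path in $\Gamma_i$ from $G_i$, with consecutive generators sharing at least $t+1$ variables, up to the first generator $\sigma$ that contains $v$. As $\sigma$ shares $t$ variables with another generator, $|\sigma|\ge t+1$.

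Take $C_1,\dots,C_r$ to be the generators of the earlier clusters, the members of the path before $\sigma$, and $\sigma\setminus\{v\}$. Then (P1) and (P2) hold. Obtain $\mathcal H$ from $\mathcal E$ by removing the terms that contain $v$, have size at least $t+1$, and lie in a generator of $\Gamma_i$. Any term containing a removed term is also removed, so $\mathcal H$ is closed under taking subsets. It contains $C_1,\dots,C_r$ but not $\sigma$. To check (P3), suppose $e\cup e'$ was removed, with $v\in e$ say. Since $e\in\mathcal H$, we have $|e|\le t$. Then $e\subseteq e'$, and $e\cup e'=e'\in\mathcal H$, a contradiction.

Now take a spanning tree of the graph in (P1). Let $S_1,\dots,S_{r-1}$ be the intersections along its edges, and put
$$f=\sum_{i=1}^{r-1}u_{S_i}-\sum_{i=1}^ru_{C_i}+u_\sigma\in\mathcal M(\mathcal E).$$
At a cell where every $u_{C_i}=1$, we have $f=0$ by (P2). At any other cell, root the tree at a set with $u_{C_i}=0$. Each set with $u_{C_i}=1$ is then compensated by the edge to its parent. Hence $f\ge0$. Wherever $f>0$, one of its $r$ positive summands equals one. So $|\operatorname{supp}f|\le\nu l^{m-t}$, and $f$ vanishes where fewer than $t$ of the $u_j$ equal one.

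We claim that $f$ is not a non-negative combination of indicators of marginal sets. Suppose it is, and restrict to the subtable with levels 0 and 1. Each indicator that remains has the form $u_B\prod_{j\in B'}(1-u_j)$, with $B,B'$ disjoint and $B\cup B'\in\mathcal E$. The vanishing property of $f$ forces $|B|\ge t$.

Define a linear functional on this subtable by $\tau(u_e)=\mathbf 1(e\in\mathcal H)$. Its value on the indicator is
$$\sum_{B''\subseteq B'}(-1)^{|B''|}\,\mathbf 1(B\cup B''\in\mathcal H).$$
By (P3), the sets $B''$ that contribute are closed under unions as well as subsets. They are either none or all the subsets of one set, so the value is 0 or 1. But $\tau(f)=(r-1)-r+0=-1$, which proves the claim.

Finally, while the support of $f$ contains a marginal set, subtract the largest multiple of its indicator that keeps $f$ non-negative. The support shrinks at each step. By the claim, the process ends at an obstruction, and so $z_N\le\nu l^{m-\kappa}$. ∎

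### Proofs of Theorems 4 and 5

When $a$ and $b$ are the dimensions of the matrix, the next inequality holds for all real matrices (van Dam, 1998). We show that for non-negative matrices the dimensions can be replaced by bounds on the numbers of non-zero entries.

**Lemma 3.** *Let $a,b>0$. Let $(x_{rs})$ be a non-negative matrix with at most $b$ positive entries in each row and at most $a$ in each column. Denote its row sums by $R_r$, its column sums by $C_s$ and its total by $N$. Then*
$$\frac1b\sum_rR_r^2+\frac1a\sum_sC_s^2\le\sum_{r,s}x_{rs}^2+\frac{N^2}{ab}.$$

*Proof.* Maximise the ratio of the left side to the right side over non-zero, non-negative matrices supported within the given support. The maximum $\eta$ is attained, by homogeneity and compactness. Suppose $\eta>1$. At a maximiser, differentiation in any positive entry gives
$$R_r/b+C_s/a=\eta\{x_{rs}+N/(ab)\}.$$
Sum this over the $d$ positive entries of a non-zero row $r$. The column sums involved add up to at most $N$, so
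$$dR_r/b+N/a>R_r+dN/(ab),\qquad\text{that is,}\qquad(1-d/b)(N/a-R_r)>0 .$$
Since $d\le b$, we get $R_r<N/a$. Hence $\sum_rR_r^2/b\le N^2/(ab)$. Also $\sum_sC_s^2/a\le\sum x_{rs}^2$ by the Cauchy–Schwarz inequality. Adding these gives $\eta\le1$, a contradiction. ∎

*Proof of Theorem 4.* Use the inner product $\langle f,g\rangle=\sum_xf(x)g(x)$. Let $E_j$ average over the lines in direction $j$. The $E_j$ are commuting orthogonal projections. Put
$$S=\sum_j(I-E_j),\qquad Q_j=cI-E_j,\qquad\gamma=1-c,$$
so that $S=m\gamma I+\sum_jQ_j$. By the analysis of variance decomposition, $S$ has eigenvalues $0,\dots,m$, and the space of the $k$-factor model is the sum of the eigenspaces for $0,\dots,k$.

Let $f\in\mathcal K$ be non-zero, so that $c>0$. The Cauchy–Schwarz inequality on each line gives $\langle f,Q_jf\rangle\ge0$. Therefore
$$m\gamma\langle f,f\rangle\le\langle f,Sf\rangle\le k\langle f,f\rangle .$$
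Thus $c\ge(m-k)/m$, which proves (a).

Suppose also that $f\ge0$. For $i\ne j$, split the table into $l_i\times l_j$ planes by fixing the other variables. Put $a=cl_i$ and $b=cl_j$. The contribution of one plane to $\langle f,Q_iQ_jf\rangle$ is
$$c^2\Big\{\sum f^2-\frac1b\sum_rR_r^2-\frac1a\sum_sC_s^2+\frac{N^2}{ab}\Big\}, \tag{A.5}$$
which is non-negative by Lemma 3. In addition, $\langle f,S(kI-S)f\rangle\ge0$.

Since $Q_j=(I-E_j)-\gamma I$ and $I-E_j$ is a projection,
$$\sum_{i\ne j}Q_iQ_j=S^2-S-2\gamma(m-1)S+m(m-1)\gamma^2I,$$
where the sum is over ordered pairs. With $\beta=2\gamma(m-1)-(k-1)$, it follows that
$$S(kI-S)+\sum_{i\ne j}Q_iQ_j+\beta\sum_jQ_j=m\gamma\{k-1-\gamma(m-1)\}I. \tag{A.6}$$
If $c<(m-k)/(m-1)$, then $\gamma(m-1)>k-1\ge0$, and so $\beta>0$. The quadratic form of the left side of (A.6) is then non-negative at $f$, while that of the right side is negative. Hence no such $f$ exists, and (b) follows from (F2). ∎

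*Proof of Theorem 5.* Write $x'\sim x$ when two cells differ in exactly one variable. Since $l(m-k)=m-1$, every function $f$ satisfies
$$f(x)+\sum_{x'\sim x}f(x')=l\,\{(kI-S)f\}(x). \tag{A.7}$$
If $L_0$ is a perfect code with indicator $f$, the left side is identically one. Then $f-1/(kl)$ is an eigenfunction of $S$ with eigenvalue $k$. So $f\in\mathcal K$, and the MLE does not exist.

Conversely, let $f\in\mathcal K$ be non-zero and non-negative. Then $c=1/l$, so the right side of (A.6) is zero and $\beta=k-1>0$. Every quadratic form on the left side must therefore vanish at $f$.

From $\langle f,S(kI-S)f\rangle=0$, the function $f$ has components only in the eigenspaces for $0$ and $k$. Thus (A.7) equals $lk$ times the mean of $f$, which is positive. Every cell therefore differs in at most one variable from some cell of $\operatorname{supp}f$.

Next, $a=b=1$ in (A.5), and no line contains two cells of the support. The expression reduces to $c^2(N^2-\sum f^2)$. It vanishes only if the plane contains at most one cell of the support. Hence any two cells of $\operatorname{supp}f$ differ in at least three variables, and $\operatorname{supp}f$ is a perfect code. Any further zero would share a line with one of its cells, so $L_0=\operatorname{supp}f$. ∎
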